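# A log K sample exponent for polynomial-time feature selection in sparse mixture-of-experts, with nearly matching statistical query and low-degree bounds

Claude

*Autonomous unpublished manuscript*

**Keywords:** Mixture-of-experts; Variable selection; Statistical–computational gap

**Abstract.** Penalized likelihood theory for sparse mixture-of-experts shows that a good local maximizer exists, but not that it can be found. We study the sample size needed for an estimator computable in polynomial time. The model has a softmax gate, at most $K$ separated Gaussian or Poisson experts with $K$ fixed, $p$ features, and $s$-sparse coefficient vectors of bounded norm. The design is unknown, sub-Gaussian, and has little mass near hyperplanes. We give an algorithm that needs no initial value and succeeds when $n\ge Cs^{r}\log(np)$, where $r=\log K+O((\log K)^{1/3})$. It finds the number of experts, estimates every parameter to order $\sqrt{\log(np)/n}$, selects every feature whose effect exceeds that order, and selects no inactive feature. For large $K$, a suitable norm bound and $p\ge s^2$, we prove lower bounds for statistical query algorithms and low-degree tests with the same exponent, up to $O((\log K)^{1/3})$. Estimation by exhaustive search needs only order $s\log(np)$ observations.

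## 1. Introduction

Many regression studies record far more features than matter, on a population made up of unobserved groups. The mixture-of-experts (MOE) model of Jacobs et al. (1991) gives each group its own regression, called an expert, and lets a gating network decide how group membership depends on the features. One then wants to know which features enter each expert and which enter the gate.

Khalili, Yang and Da (2025) proposed a penalized likelihood for this problem, with a group penalty on the gate. For a general random design with $sp=o(n)$, they studied the consistency and oracle properties of a local maximizer. Their list of open questions includes guarantees for the algorithm, larger dimensions, minimax rates and estimation of the number of experts.

Computation is also the obstacle elsewhere. The bounds of Städler et al. (2010) and Nguyen et al. (2020) concern optimizers of nonconvex criteria. The regularized EM theory of Yi and Caramanis (2015) needs an initial value near the truth, and the inference method of Javanmard et al. (2022) assumes an accurate estimator. Global guarantees for MOEs, such as those of Makkuva et al. (2019) and Candocia et al. (2026), use Gaussian structure in the design. For a sparse mixture of two regressions with constant weights and Gaussian design, there is strong evidence that efficient methods need about $s^2$ observations in the worst case (Fan et al., 2018; Brennan and Bresler, 2020; Arpino and Venkataramanan, 2023).

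In this paper, we show that for MOEs with an unknown design the corresponding exponent is about $\log K$, the natural logarithm. We assume bounded parameters, separated Gaussian or Poisson experts, and a sub-Gaussian design with little mass near hyperplanes. Our polynomial-time estimator attains the rates of sparse linear regression from $s^{(1+o(1))\log K}\log(np)$ observations, up to a constant factor. The exponent does not depend on the signal strength or on the separation. For large $K$, we show that statistical query algorithms and low-degree tests cannot improve its leading term.

Several ingredients come from earlier work.

- Finding directions one at a time from conditional moments is a known strategy for Gaussian multi-index models (Damian et al., 2025; Diakonikolas et al., 2025). For sparse Gaussian single-index models, the order of the first informative moment sets the exponent of $s$ (S. Chen et al., 2026).
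- To handle an unknown design, we use the comparison theorem of van Handel (2025) and the coupling of Hua et al. (2026). Diakonikolas et al. (2024) and J. Chen and Sanz-Alonso (2026) used Gaussian comparison to bound sub-Gaussian moment tensors.
- We also use iterated Poincaré inequalities (Kothari and Steinhardt, 2017), rounding of moment relaxations (Barak et al., 2014) and covering nets for density matrices (Brandão and Harrow, 2015).
- The lower bound follows the hidden-direction method of Diakonikolas et al. (2017).

The exponent $\log K$ comes from a new identification argument (Lemma 3) and a matching construction (Lemma 6).

Section 2 describes the model and Section 3 the principle behind the estimator. Section 4 states the theorems, Section 5 gives the algorithm, and Section 6 discusses limitations. Quoted results and proofs are in the appendices.

## 2. Sparse MOEs with an unknown design

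Let $x=(1,x_1,\dots,x_p)^\top\in\mathbb R^d$, where $d=p+1$. In an MOE of order $K_0$, the conditional density of $Y$ is
$$f(y;x,\vartheta)=\sum_{k=1}^{K_0}g_k(x)\,h(y;\eta_k(x),\phi_k),\qquad \eta_k(x)=\beta_k^\top x,\tag{1}$$
with gating network
$$g_k(x)=\frac{\exp(\alpha_k^\top x)}{\sum_l\exp(\alpha_l^\top x)},\qquad \alpha_{K_0}=0.\tag{2}$$
The expert $h$ is either the $N(\eta,\phi)$ density or the Poisson mass function with mean $e^\eta$. The Gaussian variances are unknown and may differ. For Poisson experts we put $\phi_k=0$ and do not treat it as a parameter.

Let $\Theta$ be the matrix with the $m=2K_0-1$ columns $\beta_1,\dots,\beta_{K_0},\alpha_1,\dots,\alpha_{K_0-1}$. Write $\vartheta=(\Theta,\phi)$, with true value $\vartheta_0=(\Theta_0,\phi_0)$. Relabeling the experts acts linearly on the columns and leaves (1) unchanged.

**Sparsity.** As in Khalili et al. (2025), a feature enters the gate through the group $\alpha_{\cdot j}=(\alpha_{1j},\dots,\alpha_{K_0-1,j})$. The active sets are
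$$A_k=\{j\ge1:\beta_{kj}\ne0\},\qquad A^*=\{j\ge1:\alpha_{\cdot j}\neq0\}.$$
We observe $n$ independent copies of $(x,Y)$. The law of $x$ and the order $K_0$ are unknown, but an upper bound $K\ge K_0$ is given.

## 3. Estimation and feature selection from conditional moments

Let $\xi\sim N(0,1)$ be independent of everything else. The Gauss–Hermite rule with $\nu$ nodes is the distribution on $\nu$ points that shares its first $2\nu-1$ moments with $\xi$. Let $z_\nu$ be its largest node and $\omega_\nu$ the mass there. Define
$$\nu_K=\min\{\nu:\omega_\nu<1/K\},\qquad r=2\nu_K+2.\tag{3}$$
Thus $r=8$ for $2\le K\le5$, $r=10$ for $6\le K\le21$, and $r=12$ for $22\le K\le88$. By Fact 3 in Appendix A,
$$r=\log K+O\{(\log K)^{1/3}\}.$$

Suppose that we hold a guess for a column of $\Theta_0$, and let $\theta$ be its error. A *weight* is a function $\psi(x,Y)$ with $|\psi|\le1$. Let $\rho$ be a positive semidefinite matrix. We say that $\theta$ is *$\delta$-masked by $\rho$ for $\psi$* if, for all $1\le j\le r$ and $t\in[0,1]$,
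$$\Big|E\big[\psi\,(\theta^\top x)^j\big]-E\Big[\psi\,\big\{t\,\theta^\top x+\sqrt{(1-t^2)\,x^\top\rho x}\;\xi\big\}^j\Big]\Big|\le\delta.\tag{4}$$
In words, the first $r$ weighted moments cannot tell $\theta^\top x$ from Gaussian noise of variance $x^\top\rho x$.

The estimator rests on two facts.

First, for any sub-Gaussian design, one can compute a polynomially long list of directions such that every sparse error is masked or correlates with a listed direction. In the latter case the guess can be improved.

Second, the errors in an MOE cannot all be masked unless they are small. The largest responses come from one of at most $K$ experts at the top of its range. A variable with $2\nu-1$ Gaussian moments is at the top of its range with probability at most $\omega_\nu$, and (3) makes this less than $1/K$.

A bounded number of improvements therefore reaches a neighborhood of $\vartheta_0$, where likelihood methods take over.

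## 4. Sample-size study

Fix $K$ and $R\ge1$. Let $\mathcal P(K,R,s,p)$ be the set of models of order at most $K$ that satisfy the following conditions.

$R_1$. For every unit vector $v\in\mathbb R^d$ and every $t>0$,
$$E\exp\{(v^\top x)^2/R^2\}\le2,\qquad P(|v^\top x|\le t)\le R\sqrt t.$$

$R_2$. The columns of $\Theta_0$ have Euclidean norm at most $R$. The sets $A_k$ and $A^*$ have fewer than $s$ elements. Gaussian variances lie in $[1/R,R]$.

$R_3$. For $k\ne l$, $\|\beta_k-\beta_l\|_2+|\phi_k-\phi_l|\ge1/R$.

Condition $R_1$ does not require independence, symmetry or log-concavity. For a sub-Gaussian design, its second part holds with some $R$ if the unit projections of $(x_1,\dots,x_p)$ have uniformly bounded densities. To see this, use the density bound when the slope part of $v$ has norm at least $\sqrt t$, and Chebyshev's inequality otherwise.

Put $L=\log(np)$. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $(K,R)$, and may change between occurrences. We work with real numbers and ignore rounding. Eigendecompositions and semidefinite programs of polynomial size count as polynomial-time operations.

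### 4.1. Upper bounds

**Theorem 1.** *There is a randomized algorithm, given $(K,R,s)$ and the expert family, with running time $(np)^C$ and the following property. Let the model belong to $\mathcal P(K,R,s,p)$, and let $n\ge Cs^rL$ with $r$ as in (3). Then, with probability at least $1-(np)^{-1}$, the algorithm returns $\widehat K=K_0$ and an estimate $\widehat\vartheta$ for which, after relabeling:*

*(i) Estimation: $\|\widehat\vartheta-\vartheta_0\|_\infty\le C\sqrt{L/n}$ and $\|\widehat\vartheta-\vartheta_0\|_2\le C\sqrt{sL/n}$.*

*(ii) Sparsity: $\widehat A_k\subseteq A_k$ for all $k$, and $\widehat A^*\subseteq A^*$.*

*(iii) Selection: $j\in\widehat A_k$ if $|\beta_{kj}|>C\sqrt{L/n}$, and $j\in\widehat A^*$ if $\|\alpha_{\cdot j}\|_2>C\sqrt{L/n}$.*

The dimension may be exponentially large in a power of $n$. The class contains sparse linear regression, so the $\ell_2$ rate is minimax when $\log(p/s)\asymp L$ (Raskutti et al., 2011). Parts (i) and (ii) also give an $\ell_1$ error of order $s\sqrt{L/n}$. This is the kind of rate that Javanmard et al. (2022) assume.

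Without a limit on computation, the exponent $r$ can be replaced by one.

**Theorem 2.** *There is an estimator, based on exhaustive search, with the following property. If the model belongs to $\mathcal P(K,R,s,p)$ and $n\ge CsL$, then with probability at least $1-(np)^{-1}$ it finds $K_0$ and satisfies $\|\widehat\vartheta-\vartheta_0\|_2\le C\sqrt{sL/n}$ after relabeling.*

### 4.2. Lower bounds

We use two standard restricted models of computation.

A *statistical query* algorithm with sample size $n$ submits functions $\psi(x,y)\in[0,1]$. For each, an oracle returns $\mu=E\psi$ with error at most $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ (Feldman et al., 2017).

A statistic has *degree at most $D$* if it is a sum of square-integrable functions, each involving at most $D$ observations (Brennan et al., 2021). This includes all polynomials of degree $D$.

**Theorem 3.** *There is a universal constant $C_0$ with the following property. Let $\nu\ge1$, $K\ge C_0\nu^3/\omega_{\nu+1}$ and $\underline r=2\nu+1$. There are $R,C,c$, depending only on $K$, such that for $s\ge C$, $p\ge s^2$ and either expert family, some prior on $\mathcal P(K,R,s,p)$ satisfies (i) and (ii).*

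*(i) Statistical queries. Consider an algorithm that makes $J$ queries and returns at most $Ks$ features. For some valid oracle, the probability that its output contains at least half of the active features is at most*
$$C/s+6J\exp\big(-c\,s\,n^{-1/\underline r}\big).$$

*(ii) Low degree. There is a law $Q$ under which $Y$ is independent of $x$ and the following holds. If $nD^{\underline r-1}\le cs^{\underline r}$, every statistic $F$ of degree at most $D$ satisfies*
$$(EF-E_QF)^2\le C\,nD^{\underline r-1}s^{-\underline r}\,\mathrm{Var}_Q(F),$$
*where $E$ includes the average over the prior.*

By Fact 3, the largest admissible $\nu$ gives $\underline r=\log K+O\{(\log K)^{1/3}\}$. Suppose that $p$ is polynomial in $s$ and $n\le s^{\underline r-\epsilon}$. Part (i) then rules out polynomially many queries, and part (ii) shows that low-degree statistics cannot even detect that $Y$ depends on $x$. The algorithm of Theorem 1 uses the data only through estimated expectations, and its exponent has the same leading term.

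## 5. Numerical algorithm

Every expectation is estimated by a median of means. Each stage uses a fresh subsample. The constants are fixed in Appendix B.

For a symmetric tensor $T$ of order $i$, write $T[\theta]=\langle T,\theta^{\otimes i}\rangle$. Write $T(v)$ and $T(\Delta)$ for its contractions with a vector $v$ and a symmetric matrix $\Delta$. The norm $\|\cdot\|$ is the Euclidean norm of the entries, and $\|\cdot\|_1$ is the sum of their absolute values. Define polynomials $c_l$ by
$$\sum_{l\ge0}c_l(\tau_2,\dots,\tau_r)\,t^l=\exp\Big(-\sum_{i=2}^r\tau_it^i\Big).$$

**Moment step.** The input is a family $\Psi$ of weights, of bounded size. For $\psi\in\Psi$ and $1\le j\le r$, put
$$f_{\psi,j}(\theta)=\frac{a_0^j}{j!}\,E\big[\psi\,(\theta^\top x)^j\big],$$
where $a_0=a_0(R)$ is the constant in Lemma 1. Estimate the coefficient tensor of $f_{\psi,j}$ with entrywise error $\delta_0=C\sqrt{L/n}$.

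Regard the entries of symmetric tensors $W_0,\dots,W_r,T_2,\dots,T_r$ as indeterminates, where the subscript is the order. For each $(\psi,j)$, find a linear functional $\tilde E$ on polynomials of degree at most $2r+2$ in these entries, with $\tilde E1=1$, such that:

- (S1) $\tilde Eq^2\ge0$ whenever $\deg q\le r+1$.
- (S2) $\tilde E\langle W_i,B\rangle^2\le\|B\|^2$ for every constant tensor $B$.
- (S3) $\tilde E\|T_i(q)\|^2\le\tilde E\|q\|^2$ for every vector $q$ of polynomials of degree at most $r$.
- (S4) The coefficient tensor of
$$\tilde f_{\psi,j}(\theta)=\sum_{i=0}^j\tilde E\big\{W_i[\theta]\,c_{j-i}(T_2[\theta],\dots,T_r[\theta])\big\}\tag{5}$$
is entrywise within $2\delta_0$ of the estimate.

This is a semidefinite program of polynomial size. If it is infeasible, return empty lists.

Define a seminorm on symmetric matrices by
$$N(\Delta)^2=\sum_{\psi,j}\sum_{i=2}^r\tilde E\|T_i(\Delta)\|^2=\sum_l\langle V_l,\Delta\rangle^2,$$
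where the symmetric matrices $V_l$ come from diagonalizing this quadratic form. Draw a matrix with $M=\lceil CL\rceil$ rows and independent $N(0,1/M)$ entries. Let $\mathcal G(\Delta)\in\mathbb R^M$ be its product with the vector $(\langle V_l,\Delta\rangle)_l$. Put
$$\mathcal K=\{\rho\succeq0:\operatorname{tr}\rho\le1,\ \|\rho\|_1\le s\}.$$
Tile $\mathbb R^M$ by closed cubes of side $\delta_1/\sqrt M$, for a small constant $\delta_1$. Each cube that meets the ball of radius $C$ defines a convex *cell*, consisting of the $\rho\in\mathcal K$ with $\mathcal G(\rho)$ in the cube. In each nonempty cell, find the matrix $\rho$ of least norm $\|\rho\|$.

For such a $\rho$ and each $(\psi,j)$, let $F_i=\tilde E\{W_i\,c_{j-i}(T_2(\rho),0,\dots,0)\}$. Define $\Gamma_\rho\succeq0$ by
$$v^\top\Gamma_\rho v=\sum_{\psi,j}\Big\{\sum_{i=3}^r\tilde E\|T_i(\rho)(v)\|^2+\sum_{i=1}^j\|F_i(v)\|^2\Big\}.$$
The step returns all these matrices $\rho$, together with orthonormal eigenvectors of each $\rho$ and each $\Gamma_\rho$.

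**Algorithm 1.**

1. Run the moment step with the single weight $1$. Call the returned matrices $\mathcal R$ and the returned vectors $\mathcal E$.
2. For each $K'\le K$, put $m=2K'-1$ and grow a tree of $d\times m$ matrices from the root $U=0$. Its depth is $\lceil m/c_*^2\rceil+1$, where $c_*$ is from Lemma 2, and each level uses a fresh subsample.
   - At a node $U$, for every $(\rho_1,\dots,\rho_m)\in\mathcal R^m$, run the moment step with the weights $\psi(U^\top x,x^\top\rho_1x,\dots,x^\top\rho_mx,Y)$. Here $\psi$ ranges over the family in Lemma 4.
   - A child replaces one column $u_k$ by the Euclidean projection of $u_k\pm2Rc_*e$ onto $\{u:\|u\|\le R,\ \|u\|_1\le R\sqrt s\}$. Here $e$ is any vector returned at this node or any member of $\mathcal E$.
3. Combine all nodes with a finite grid of variances. Choose the candidate that minimizes the estimated value of $-E\log f+\kappa K'$, for a small constant $\kappa$.
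4. From this candidate, run the proximal gradient iteration (9).
5. Apply the correction (10). Set to zero every slope $\beta_{kj}$ and every group $\alpha_{\cdot j}$ whose size is at most $C\sqrt{L/n}$.

## 6. Discussion

Under $R_1$–$R_3$, a sparse MOE of unknown order can be fitted in polynomial time without an initial value. The sample size we require has exponent about $\log K$. Within the two models of Section 4.2, this growth is unavoidable.

Algorithm 1 is not meant for practical use, and we report no simulations. Its constants come from compactness arguments and are not explicit. The degree of its running time depends on $(K,R)$. Our results say nothing about whether the EM algorithm succeeds at this sample size.

Theorem 3 does not cover all polynomial-time algorithms, and it uses the fact that the design is unknown. It applies only to large $K$, so we do not determine the exact exponent for a small number of experts. Binomial experts and discrete features are also outside our results.

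## Appendix A. Quoted results

**Fact 1.** There is a universal $C_1$ such that, if $X$ is centered and $P(|v^\top X|>t)\le2e^{-t^2/2}$ for all unit $v$ and $t\ge0$, then $X$ is dominated in convex order by $C_1G$, where $G\sim N(0,I)$ (van Handel, 2025, Theorem 1.1).

If $X$ has finite support and is dominated in convex order by $G/2$, there is a coupling with $E(G\mid X)=X$ in which the law of $G$ given $X$ has a log-concave density with respect to $N(0,I)$ (Hua et al., 2026, Proposition 3.3). By the Brascamp–Lieb inequality, such a law satisfies $\mathrm{Var}(F)\le E\|\nabla F\|^2$.

**Fact 2.** For symmetric $d\times d$ matrices $V_l$ and independent standard normal $\xi_l$,
$$E\Big\|\sum_l\xi_lV_l\Big\|_{\rm op}\le\Big\{2\Big\|\sum_lV_l^2\Big\|_{\rm op}\log(2d)\Big\}^{1/2}$$
(Tropp, 2015, Theorem 4.1.1).

Let $\mathcal T$ be a set with Gaussian width $w$ and radius $b$. Let $\mathbf G$ have $M$ rows and independent $N(0,1/M)$ entries. With probability at least $1-e^{-u^2}$,
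$$\sup_{v\in\mathcal T}\big|\|\mathbf Gv\|-\|v\|\big|\le C(w+ub)/\sqrt M,$$
for a universal $C$ (Liaw et al., 2017).

**Fact 3** (Szegő, 1975, Sections 1.21, 3.4, 3.41 and 6.32). Let $H_j$ be the orthonormal Hermite polynomials for $N(0,1)$. Then $1/\omega_\nu=\sum_{j<\nu}H_j(z_\nu)^2$. If $z'_\nu$ is the second largest node, then
$$P(\xi>z_\nu)<\omega_\nu<P(\xi>z_\nu').$$
Both nodes equal $2\sqrt\nu+O(\nu^{-1/6})$. Hence $\log(1/\omega_\nu)=2\nu+O(\nu^{1/3})$.

Also, a polynomial of degree at most $2\nu$ that is nonnegative on $[-a,a]$ can be written as $P_1(v)^2+(a^2-v^2)P_2(v)^2$, with $\deg P_1\le\nu$ and $\deg P_2\le\nu-1$.

**Fact 4.** For $1\le u\le cn$, a median of means of $n$ observations with variance $\sigma^2$ has error at most $C\sigma\sqrt{u/n}$ with probability at least $1-e^{-u}$. The constants are universal.

## Appendix B. Proofs

Lemmas 1 and 2 analyze the moment step. Lemmas 3 and 4 show that masked errors are small. Lemma 5 concerns the likelihood, and Lemma 6 constructs the hard models.

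**Lemma 1.** *Under $R_1$, there is $a_0=a_0(R)>0$ such that (S1)–(S4) are feasible whenever the estimated tensor has entrywise error at most $\delta_0$.*

**Proof.** Let $\varepsilon$ be an independent random sign, and put $X=a_0\varepsilon x$ with $a_0=1/(2C_1R)$. By Fact 1, $X$ is dominated in convex order by $G/2$. Also,
$$f_{\psi,j}(\theta)=E[\psi\varepsilon^j(\theta^\top X)^j]/j!.$$
Replace $X$ by its conditional expectation given a fine finite partition. This preserves the domination. By martingale convergence, the partition can be chosen so that each coefficient changes by at most $\delta_0$. Put $\bar\psi=E(\psi\varepsilon^j\mid X)$, and couple $X$ with $G$ as in Fact 1.

Let $\kappa_i$ be the $i$th cumulant tensor of $\zeta=G-X$ given $X$. Let $\mathrm{He}_i$ be the Hermite tensors, so that $e^{\theta^\top G-\|\theta\|^2/2}=\sum_i\mathrm{He}_i(G)[\theta]/i!$. Set
$$T_2=\frac{\kappa_2-I}{2},\qquad T_i=\frac{\kappa_i}{i!}\quad(i\ge3),\qquad W_i=\frac{\bar\psi\,E\{\mathrm{He}_i(G)\mid X\}}{i!}.$$
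As power series in $t$,
$$e^{t\theta^\top X}=E\big(e^{t\theta^\top G-t^2\|\theta\|^2/2}\mid X\big)\exp\Big(-\sum_{i\ge2}T_i[\theta]t^i\Big).$$
Take $\tilde E$ to be the true expectation. Multiplying by $\bar\psi$ and comparing coefficients of $t^j$ gives (S4). Condition (S1) is clear. Condition (S2) follows from Jensen's inequality and $E\langle\mathrm{He}_i(G),B\rangle^2\le i!\|B\|^2$.

For (S3), it suffices to show that $\|T_i(v)\|\le\|v\|$ for every value of $X$. For $i=2$, this follows from $0\preceq\kappa_2\preceq I$. For $i\ge3$, work conditionally on $X$ and define tensors $P_l(\zeta)$ by
$$\frac{e^{\theta^\top\zeta}}{Ee^{\theta^\top\zeta}}=\sum_l\frac{P_l(\zeta)[\theta]}{l!}.$$
For $l\ge1$ and symmetric $B$, this definition gives
$$EP_l=0,\qquad \partial_b\langle P_l,B\rangle=l\langle P_{l-1},B(e_b)\rangle,\qquad E\{(v^\top\zeta)P_l\}=\kappa_{l+1}(v),$$
where $e_b$ is a coordinate vector. Repeated use of the variance inequality in Fact 1 yields $E\langle P_l,B\rangle^2\le(l!)^2\|B\|^2$. By Cauchy–Schwarz, $\|\kappa_{l+1}(v)\|\le l!\,\|v\|$. ∎

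**Lemma 2.** *Assume $R_1$, and fix $\delta>0$ and $|\Psi|$. The constants of the moment step, and $c_*>0$, can be chosen depending only on $(K,R,\delta,|\Psi|)$ so that the step takes time $(np)^C$ and has the following property. If $n\ge Cs^rL$, then with probability at least $1-(np)^{-3}$, every $\theta$ with $\|\theta\|\le1$ and $\|\theta\|_1\le\sqrt s$ satisfies at least one of:*

*(a) $|e^\top\theta|\ge c_*$ for some returned vector $e$;*

*(b) some returned matrix $\rho$ $\delta$-masks $\theta$ for all $\psi\in\Psi$.*

**Proof.** Constants in this proof may depend on $|\Psi|$. By Fact 4 and Lemma 1, we may assume that the programs are feasible, and that the coefficient tensors of $\tilde f_{\psi,j}$ and $f_{\psi,j}$ differ entrywise by at most $3\delta_0$.

*The cells.* By (S3),
$$\sum_l\|V_lv\|^2=\sum_bN\big(\tfrac12(ve_b^\top+e_bv^\top)\big)^2=\sum_{\psi,j,i}\tilde E\|T_i(v)\|^2\le C\|v\|^2.$$
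Thus $\sum_lV_l^2\preceq CI$, and $N\le C$ on $\mathcal K$. By Fact 2, the image of $\mathcal K-\mathcal K$ under $\Delta\mapsto(\langle V_l,\Delta\rangle)_l$ has Gaussian width at most $C\sqrt{\log(2d)}$.

Take $M=\lceil CL/\delta_1^2\rceil$. With the required probability, $|\|\mathcal G(\Delta)\|-N(\Delta)|\le\delta_1$ on $\mathcal K-\mathcal K$. The cells then cover $\mathcal K$, and each has $N$-diameter at most $2\delta_1$. A volume comparison bounds their number by $(C/\delta_1)^M$, which is polynomial in $np$.

*An approximation to (5).* Fix $(\psi,j)$ and $\rho\in\mathcal K$. Write $|q|=(\tilde Eq^2)^{1/2}$, which is a Hilbert seminorm by (S1). For any $v$, (S3) and Cauchy–Schwarz give
$$|q\,T_i[v]|\le\|v\|^i|q|,\qquad |q\,T_2(\rho)|\le|q|\qquad(\deg q\le r).$$
Put $\Delta=vv^\top-\rho$. Then $|T_2[v]-T_2(\rho)|\le N(\Delta)$. For $i\ge3$,
$$|T_i[v]|\le\|v\|^{i-2}N(\Delta)+\|v\|^{i-3}(v^\top\Gamma_\rho v)^{1/2}.$$
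In each monomial of (5), replace $T_2[v]$ by $T_2(\rho)$ and the other $T_i[v]$ by zero, one factor at a time. The bounds above and (S2) control each change. The result is $\sum_iF_i[v]$, and for $i\ge1$ the term $F_i[v]$ is at most $\|v\|^{i-1}(v^\top\Gamma_\rho v)^{1/2}$ in absolute value. Therefore
$$|\tilde f_{\psi,j}(v)-F_0|\le C(1+\|v\|)^r\big\{N(vv^\top-\rho)+(v^\top\Gamma_\rho v)^{1/2}\big\}.\tag{6}$$
Condition (S2) also gives $\|F_i\|\le C$. Hence $\operatorname{tr}\Gamma_\rho\le N(\rho)^2+C\le C$.

*The alternative.* Let $\rho$ be the matrix returned for a cell containing $\theta\theta^\top$, and suppose that (a) fails. Since $\rho$ has least norm in a convex set containing $\theta\theta^\top$, we have $\|\rho\|^2\le\theta^\top\rho\theta$. Expanding in eigenvectors gives
$$\|\rho\|^2\le c_*^2,\qquad \theta^\top\Gamma_\rho\theta\le Cc_*^2.$$

Let $g\sim N(0,\rho)$ and $\theta_t=t\theta+\sqrt{1-t^2}\,g$. Then $N(E\theta_t\theta_t^\top-\rho)\le2\delta_1$ and $E\theta_t^\top\Gamma_\rho\theta_t\le Cc_*$. Moreover,
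$$\sum_l\mathrm{Var}(\theta_t^\top V_l\theta_t)\le\sum_l\big\{2\operatorname{tr}(V_l\rho V_l\rho)+4\theta^\top V_l\rho V_l\theta\big\}\le C\|\rho\|_{\rm op}\le Cc_*.$$
The moments of $\|\theta_t\|$ are bounded. So (6) and Cauchy–Schwarz give
$$|E\tilde f_{\psi,j}(\theta_t)-F_0|\le C(\delta_1+\sqrt{c_*}).$$

Wick's formula gives $\|E\theta_t^{\otimes j}\|_1\le Cs^{j/2}$. Comparing $t$ with $t=1$, we obtain
$$|Ef_{\psi,j}(\theta_t)-f_{\psi,j}(\theta)|\le C(\delta_1+\sqrt{c_*}+\delta_0s^{r/2}).$$
Given $x$, the variable $g^\top x$ is $N(0,x^\top\rho x)$. Hence (4) holds when $\delta_1$ and $c_*$ are small and $n\ge Cs^rL$. ∎

The next lemma determines the exponent.

**Lemma 3.** *Let $v\in\mathbb R^m$ and $S\in[0,\infty)^m$ be random vectors, and put $\mathcal U=(v,S)$. Let $w\in\mathbb R^m$ satisfy $Ee^{c\|w\|^2}<\infty$ for some $c>0$. Suppose that, given $(\mathcal U,w)$, the response follows (1)–(2) with order $K_0\le K$ and linear predictors $v+w$. Suppose that the pairs $(\eta_k,\phi_k)$ are almost surely distinct, and that*
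$$E(w_k^j\mid\mathcal U,Y)=S_k^{j/2}E\xi^j\qquad(k\le m,\ j\le r).\tag{7}$$
*Then $w=0$ almost surely.*

**Proof.** We condition on $\mathcal U$ throughout. For almost every value of $\mathcal U$, the integrability and distinctness assumptions remain true. Constants may depend on this value.

Let $\mathcal Q$ be the span of the polynomials $w_k^j-S_k^{j/2}E\xi^j$ with $j\le r$. For $q\in\mathcal Q$ and real $t$,
$$\sum_{k\le K_0}E\big[q(w)\,g_k\,e^{t\eta_k+t^2\phi_k/2}\big]=0.\tag{8}$$
For Gaussian experts, this is $E[q(w)e^{tY}]=0$. For Poisson experts, use $E[q(w)u^Y]=0$ for $0<u<1$. Uniqueness of Laplace transforms shows that the signed measure $\sum_kE[qg_k;\eta_k\in\cdot\,]$ vanishes, which gives (8).

Let $\mathcal H=\{k\le K_0:S_k>0\}$. For an expert $l\notin\mathcal H$, (7) gives $w_l=0$. Suppose that $\mathcal H$ is not empty.

Let $Q_t$ be the law of a pair $(w,Z)$, with $Z\in\mathcal H$, obtained by weighting the law of $w$ by $g_Ze^{t\eta_Z+t^2\phi_Z/2}$. Let $\mathcal M(t)$ be the normalizing constant. Then (8) reads
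$$\mathcal M(t)\,Q_t(q)=-\sum_{l\notin\mathcal H}a_l(q)E_l(t),\qquad a_l(q)=E(qg_l),\quad E_l(t)=e^{tv_l+t^2\phi_l/2}.$$
For $t\ge1$ we have $\mathcal M(t)\ge ce^{-Ct}$. The Gaussian tail of $w$ makes the contribution of $\{\|w\|>C't\}$ negligible when $C'$ is large. Hence $Q_t(\|w\|^r)=O(t^r)$.

*Step 1. Along some sequence $t\to\infty$, $Q_t(q)\to0$ for all $q\in\mathcal Q$ of degree less than $r$.*

This is immediate if every $a_l$ vanishes on $\mathcal Q$. Otherwise, among the $l$ with $a_l\ne0$, take the one for which $E_l$ grows fastest, and put $\Lambda_t=E_l(t)/\mathcal M(t)$. The other terms are exponentially smaller, because the pairs $(v_l,\phi_l)$ are distinct. Choosing $q$ with $a_l(q)\neq0$ shows that $\Lambda_t=O(t^r)$. Consequently,
$$Q_t(q)=-a_l(q)\Lambda_t+o(1)\qquad(q\in\mathcal Q).$$
Pass to a sequence along which $\Lambda_t$ has a limit in $[0,\infty]$.

- If the limit is zero, the claim follows.
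- If it is infinite, then $Q_t(\|w\|^r)=O(\Lambda_t)$, since $r$ is even. Hölder's inequality gives $Q_t(q)=o(\Lambda_t)$ for $\deg q<r$. So $a_l(q)=0$ for these $q$, and the claim follows.
- A finite positive limit is impossible. In that case $Q_t(\|w\|\le B)\ge1/2$ for some $B$, and $\mathcal M(t)=O(E_l(t))$. The latter bound and distinctness imply that each $k\in\mathcal H$ has either $\phi_k<\phi_l$, or $\phi_k=\phi_l$ and $\eta_k<v_l$ almost surely. Dominated convergence on $\{\|w\|\le B\}$ then gives $\mathcal M(t)=o(E_l(t))$, a contradiction.

Since $r=2\nu_K+2$, the moments of order $2\nu_K$ stay bounded. A subsequence of $Q_t$ therefore converges weakly to a law $Q_\infty$. Under $Q_\infty$, each $w_k/\sqrt{S_k}$ with $k\in\mathcal H$ has the first $2\nu_K-1$ moments of $\xi$.

*Step 2. One of these variables has an atom of mass at least $1/K$ at the top of its range.*

Let $\mathcal H'$ consist of the members of $\mathcal H$ with the largest variance, $\bar\phi$. Let $b^*=\max_{k\in\mathcal H'}\operatorname{ess\,sup}\eta_k$, possibly infinite. Softmax probabilities are strictly positive. Hence, for every $b<b^*$,
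$$\mathcal M(t)\ge c_be^{tb+t^2\bar\phi/2}\qquad(t\ge0).$$
It follows that, for every $B$ and every $b<b^*$,
$$Q_t\big\{\|w\|<B,\text{ and either }Z\notin\mathcal H'\text{ or }\eta_Z<b\big\}\to0.$$
This event is open. So under $Q_\infty$ we have $Z\in\mathcal H'$ and $\eta_Z\ge b^*$, and in particular $b^*<\infty$. The closed conditions $\eta_k\le b^*$, for $k\in\mathcal H'$, also pass to the limit. Thus some $k\in\mathcal H'$ satisfies
$$Q_\infty(\eta_k\le b^*)=1,\qquad Q_\infty(\eta_k=b^*)\ge1/K.$$

*Step 3. Such an atom is too large.*

Put $\nu=\nu_K$. Let a variable $W\le b$ have the first $2\nu-1$ moments of $\xi$. Let $P$ be the polynomial of degree $\nu-1$ that equals one at $z_\nu$ and zero at the other nodes. Then
$$0\le E\{(b-W)P(W)^2\}=\omega_\nu(b-z_\nu).$$
So $b\ge z_\nu$ and $P(b)\ge1$. The mass of $W$ at $b$ is therefore at most $EP(W)^2=\omega_\nu<1/K$. This contradicts Step 2, so $\mathcal H$ is empty.

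*Step 4. The gate.*

The functions $E_l$ are linearly independent, so (8) now gives $E(qg_l)=0$ for every $l$. Let $v'$ and $w'$ be the gate coordinates of $v$ and $w$. Then $E(w'_kg_l)=0$ for all $k,l$, and summing over $l$ gives $Ew'=0$. With $\Phi(u)=\log(1+\sum_ke^{u_k})$, it follows that
$$E\big[w'^\top\{\nabla\Phi(v'+w')-\nabla\Phi(v')\}\big]=0.$$
Strict convexity of $\Phi$ gives $w'=0$. ∎

**Lemma 4.** *For each $\epsilon>0$ and $K_0\le K$, there are $\delta>0$ and a finite family $\Psi$ of continuous functions bounded by one, depending only on $(K_0,K,R,\epsilon)$ and the expert family, with the following property.*

*Take a model of order $K_0$ in $\mathcal P(K,R,s,p)$ and a $d\times m$ matrix $U$ with column norms at most $R$. Let $\theta_k$ be the columns of $(\Theta_0-U)/(2R)$. Suppose that there are $\rho_k,\rho_k'\in\mathcal K$ such that each $\theta_k$ is $\delta$-masked*

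- *by $\rho_k$ for the weight $1$, and*
- *by $\rho_k'$ for all weights $\psi(U^\top x,x^\top\rho_1x,\dots,x^\top\rho_mx,Y)$ with $\psi\in\Psi$.*

*Then $\max_k\|\theta_k\|\le\epsilon$.*

**Proof.** Let $\psi_1=1$, and let $\psi_2,\psi_3,\dots$ be dense in the unit ball of the continuous functions that vanish at infinity. If the lemma fails, there is a counterexample with $\delta=1/i$ and $\Psi=\{\psi_1,\dots,\psi_i\}$ for every $i$. For each counterexample put
$$v=U^\top x,\quad w_k=2R\,\theta_k^\top x,\quad S_k=4R^2x^\top\rho_kx,\quad S'_k=4R^2x^\top\rho'_kx.$$
These variables have fixed dimension, and their moments of each order are uniformly bounded. Along a subsequence, the variances $\phi_k$ converge and $(v,w,S,S',Y)$ converges in law, together with the moments in (4).

By continuity, the limiting response follows (1)–(2) with predictors $v+w$. Fatou's lemma preserves the Gaussian tail of $w$. The portmanteau theorem, $R_1$ and $R_3$ show that the limiting pairs $(\eta_k,\phi_k)$ are almost surely distinct. They also show that $w$ is not almost surely zero.

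Use the first masking condition with $j=4$, at $t=0$ and $t=2^{-1/2}$. This gives
$$Ew_k^4=3ES_k^2,\qquad E(w_k^2S_k)=ES_k^2.$$
The second condition at $t=0$ gives
$$E(w_k^j\mid v,S,Y)=E\{(S_k')^{j/2}\mid v,S,Y\}\,E\xi^j.$$
Hence $E(S'_k)^2=ES_k^2=E(S_kS_k')$, so $S'=S$ almost surely. Thus (7) holds, and Lemma 3 gives $w=0$, a contradiction. ∎

Put $\ell(\vartheta)=-\log f(Y;x,\vartheta)$ and $\mathcal L=E\ell$. Let $\Omega_{K'}$ be the set of parameters of order $K'$ with column norms at most $3R$ and Gaussian variances in $[1/(2R),2R]$. Every relabeling $\pi\vartheta_0$ lies in $\Omega_{K_0}$, at a distance from its boundary that is bounded below.

**Lemma 5.** *For a model in $\mathcal P(K,R,s,p)$, the following hold.*

*(a) At each point of $\Omega_{K'}$, $K'\le K$, the loss $\ell$ and its derivatives of order at most three in unit directions have second moments at most $C$.*

*(b) On $\Omega_{K_0}$, $\mathcal L(\vartheta)-\mathcal L(\vartheta_0)\ge c\min_\pi\|\vartheta-\pi\vartheta_0\|^2$. On $\Omega_{K'}$ with $K'<K_0$, the difference is at least $c$.*

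*(c) There are constants $\epsilon_0,\mu>0$ and $\mu'\ge2\mu$ such that $\mu I\preceq\nabla^2\mathcal L\preceq\mu'I$ within distance $\epsilon_0$ of each $\pi\vartheta_0$.*

**Proof.** Put $z=\Theta^\top x$ and $z_0=\Theta_0^\top x$. The loss and its first three derivatives in $(z,\phi)$ are bounded by $C(1+|Y|)^Ce^{C\|z\|}$. Part (a) follows from $R_1$ and Hölder's inequality.

For (b), first fix $x$. Finite Gaussian and Poisson mixtures are identifiable. At distinct parameter points, the functions $h$, $\partial_\eta h$ and, in the Gaussian case, $\partial_\phi h$ are linearly independent, as their generating functions show. So the information matrix in $(z,\phi)$ is nonsingular when the components are distinct.

Suppose that $\|z\|,\|z_0\|\le B$ and that the true pairs $(\eta_k,\phi_k)$ are at least $t_0$ apart. By compactness, the conditional Kullback–Leibler divergence is at least
$$c\min_\pi\|(z,\phi)-\pi(z_0,\phi_0)\|^2.$$
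For a model of lower order it is at least $c$.

By $R_1$ and $R_3$, constants $B$ and $t_0$ can be chosen so that, with probability at least $1/2$, these requirements hold and also
$$\|(\Theta-\pi\Theta_0)^\top x\|\ge t_0\|\Theta-\pi\Theta_0\|\quad\text{for every }\pi.$$
Integration over $x$ proves (b).

Distinct relabelings are separated, by $R_3$. So (b) bounds the Hessian below at $\pi\vartheta_0$. By (a), the Hessian is bounded and Lipschitz, which proves (c). ∎

**Proof of Theorem 1.** Each estimate below fails with probability at most $(np)^{-3}$, conditionally on the earlier subsamples. Only $O(\log n)$ such events are needed, and we assume that none of them fails. Put $\gamma=\sqrt{L/n}$.

*Step 1. The tree contains a good node.* Fix a small $\epsilon$, to be chosen in Step 2. Take $(\delta,\Psi)$ from Lemma 4 and then $c_*$ from Lemma 2. We follow one path in the tree with $K'=K_0$.

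At a node $U$, each $\theta_k$ satisfies $\|\theta_k\|\le1$ and $\|\theta_k\|_1\le\sqrt s$. Suppose that $|e^\top\theta_k|\ge c_*$ for some available vector $e$. Then one child reduces $\|\theta_k\|^2$ by at least $c_*^2$, because the projection is onto a convex set that contains the true column. This can happen at most $m/c_*^2$ times.

The path therefore reaches a node with no such $e$. Lemma 2, applied to line 1 of the algorithm, supplies matrices $\rho_k\in\mathcal R$. Applied to the call with this tuple, it supplies matrices $\rho_k'$. Lemma 4 gives $\max_k\|\theta_k\|\le\epsilon$. This argument uses only one call at each level, and that call is determined by the earlier subsamples.

*Step 2. The order.* Choose $\kappa$ with $K\kappa<c\min(1,\epsilon_0^2)$, where $c$ is from Lemma 5(b). Choose $\epsilon$ and the variance grid so that some candidate of order $K_0$ has excess loss at most $\kappa/4$. There are $(np)^C$ candidates, so all their losses can be estimated within $\kappa/4$.

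The good candidate has criterion at most $\mathcal L(\vartheta_0)+\kappa K_0+\kappa/2$. Every candidate of higher order has criterion at least $\mathcal L(\vartheta_0)+\kappa K_0+3\kappa/4$. The winner thus has order at most $K_0$ and excess loss at most $K\kappa$. By Lemma 5(b), its order is $K_0$ and it lies within $\epsilon_0$ of a relabeling of the truth. Call the winner $\vartheta^{(0)}$, and call that relabeling $\vartheta_0$. It has at most $\bar s=3Ks$ nonzero entries.

*Step 3. The Euclidean rate.* Put $q=1-\mu/\mu'$ and $e_n=\sqrt s\,\gamma$. Let $T$ be the least integer with $q^T\le e_n$. For $t=1,\dots,T$, estimate $\nabla\mathcal L(\vartheta^{(t-1)})$ by $\widehat G_t$, using $\lfloor cnq^{T-t}\rfloor$ fresh observations. Each of these subsamples has size at least $c\sqrt{nsL}$, and their total is a small fraction of $n$. Set
$$\vartheta^{(t)}=\mathrm{soft}\big(\vartheta^{(t-1)}-\widehat G_t/\mu',\ \lambda_t\big),\qquad\lambda_t=C\gamma q^{-(T-t)/2},\tag{9}$$
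where soft is coordinatewise soft thresholding.

By Lemma 5 and Fact 4, the argument of soft equals $\vartheta_0+u+u'$, with
$$\|u\|\le q\|\vartheta^{(t-1)}-\vartheta_0\|,\qquad \|u'\|_\infty\le\lambda_t.$$
After thresholding, the error is at most $|u_j|$ at a zero coordinate of $\vartheta_0$, and at most $|u_j|+2\lambda_t$ elsewhere. Hence
$$\|\vartheta^{(t)}-\vartheta_0\|\le q\|\vartheta^{(t-1)}-\vartheta_0\|+2\sqrt{\bar s}\,\lambda_t.$$
Since $\sqrt{\bar s}\,\lambda_t\le C\sqrt{e_n}$ is small, the iterates stay within $\epsilon_0$ of $\vartheta_0$. Summing the recursion gives $\|\vartheta^{(T)}-\vartheta_0\|\le Ce_n$. This step needs only $n\ge CsL$.

*Step 4. The coordinatewise rate.* We use the debiasing idea of Javanmard and Montanari (2014). Let $\bar\vartheta$ keep the $\bar s$ largest entries of $\vartheta^{(T)}$ in absolute value, and put $\Delta=\bar\vartheta-\vartheta_0$. Then $\|\Delta\|\le C\sqrt s\gamma$ and $\|\Delta\|_1\le Cs\gamma$.

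Estimate $\Sigma=\nabla^2\mathcal L(\bar\vartheta)$ by $\widehat\Sigma$, with entrywise error $C\gamma$. For each coordinate $j$, find $b^{(j)}$ with
$$\|b^{(j)}\|\le1/\mu,\qquad\|b^{(j)}\|_1\le1/(\mu\sqrt\gamma),\qquad\|\widehat\Sigma b^{(j)}-e_j\|_\infty\le C\sqrt\gamma.$$
This convex program is feasible. Indeed, the minimizer of $\frac12b^\top\Sigma b-b_j+\sqrt\gamma\|b\|_1$ satisfies
$$\|\Sigma b-e_j\|_\infty\le\sqrt\gamma,\qquad b^\top\Sigma b+\sqrt\gamma\|b\|_1=b_j\le\|b\|.$$
Every feasible vector satisfies $\|\Sigma b^{(j)}-e_j\|_\infty\le C\sqrt\gamma$.

On a fresh subsample, set
$$\tilde\vartheta_j=\bar\vartheta_j-\big\{\text{median of means of }b^{(j)\top}\nabla\ell(\bar\vartheta)\big\}.\tag{10}$$
By Lemma 5(a), $\|\nabla\mathcal L(\bar\vartheta)-\Sigma\Delta\|\le C\|\Delta\|^2$. Therefore
$$|\tilde\vartheta_j-\vartheta_{0j}|\le C\big(\sqrt\gamma\,s\gamma+s\gamma^2+\gamma\big)\le C_2\gamma,$$
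because $r\ge4$ gives $\gamma\le s^{-2}$. Thresholding the slopes and gate groups at $\sqrt K\,C_2\gamma$ proves (i)–(iii).

Finally, the tree has constant depth and polynomial branching. All other steps take polynomial time. ∎

**Proof of Theorem 2.** Replace the tree by an $\epsilon$-net of the matrices whose columns are $s$-sparse and have norm at most $R$. The logarithm of its size is at most $CsL$. Steps 2 and 3 above then apply when $n\ge CsL$. ∎

The lower bound uses a model of fixed dimension in which the response reveals nothing through the first $2\nu$ moments.

**Lemma 6.** *For each $\nu\ge1$, there are an order $K_1\le C_0\nu^3/\omega_{\nu+1}$, a design $v\in\mathbb R^{K_1}$ with bounded density and bounded support, and an MOE with the following properties. The predictor $\eta_k$ is an affine function of $v_k$, with slope at least one in absolute value. The gate is $g_k\propto e^{\lambda v_k}$ for a finite $\lambda$. The experts are Poisson, or Gaussian with unit variance. Given $Y$, the moments of $v$ up to order $2\nu$ are those of $N(0,I)$.*

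**Proof.** Put
$$\delta=\frac1{6\sqrt\nu},\qquad a=z_{\nu+1}+\delta,\qquad \mathcal I=[a+\delta,a+2\delta],\qquad t_0=\omega_{\nu+1}/e.$$

*Step 1. One coordinate.* For $u\in\mathcal I$ and $0\le t\le t_0$, consider the functional
$$P\mapsto(1+t)EP(\xi)-tP(u)$$
on polynomials of degree at most $2\nu$. We show that it is strictly positive on every nonzero polynomial that is nonnegative on $[-a,a]$.

Since $H_j'=\sqrt jH_{j-1}$, Fact 3 gives
$$\sum_{j\le\nu}H_j(u)^2\le e^{6\delta\sqrt\nu}/\omega_{\nu+1}=1/t_0.$$
Thus $tP_1(u)^2\le EP_1(\xi)^2$ for $\deg P_1\le\nu$, and the functional is positive on $P_1^2$ when $P_1\neq0$. For nonzero $P_2$ of degree at most $\nu-1$, the rule with $\nu+1$ nodes shows that $E\{(a^2-\xi^2)P_2(\xi)^2\}>0$. Also $(a^2-u^2)P_2(u)^2\le0$. The representation in Fact 3 proves the claim.

The functional therefore defines an interior point of the moment space of $[-a,a]$. The mean map of the polynomial exponential family is a homeomorphism onto that interior (Brown, 1986, Theorem 3.6). So the functional is represented by a probability density $\sigma_{t,u}$ on $[-a,a]$. This density is continuous in $(t,u)$ and is uniformly bounded above and away from zero.

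*Step 2. One block.* Let $N=\nu+1$ and $M=\lceil N^2/t_0\rceil+2N$. The density $M(1+t)^{-M-1}$ on $(0,\infty)$ has $j$th moment $\binom{M-1}{j}^{-1}$ for $j<M$. Let $\varpi$ be its Gauss quadrature rule with $N$ nodes.

The operator $P\mapsto t(1+t)P''+\{1+(1-M)t\}P'$ is symmetric for this density on polynomials of degree at most $N$, and does not raise degrees. The $N$th orthogonal polynomial is therefore an eigenfunction. Comparing its two leading coefficients shows that its roots sum to $N^2/(M+1-2N)\le t_0$. The roots are positive, so $\varpi$ is supported in $[0,t_0]$.

For $u\in\mathcal I$, generate $M$ coordinates as follows. Set one uniformly chosen coordinate equal to $u$. Draw $t\sim\varpi$, and draw the other coordinates independently from $\sigma_{t,u}$.

Consider a product of $j\ge1$ nonconstant Hermite polynomials in distinct coordinates, of total degree at most $2\nu$. Its expectation is the product of their values at $u$, multiplied by
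$$(-1)^j\frac{M-j}{M}\binom{M-1}{j}^{-1}+(-1)^{j-1}\frac jM\binom{M-1}{j-1}^{-1}=0.$$
So the block has Gaussian moments up to order $2\nu$, although exactly one of its coordinates exceeds $a$.

*Step 3. All levels of the predictor.* Let $B=\lceil2a/\delta+1\rceil=O(\nu)$. Take $2B$ blocks, indexed by a sign and by $i\in\{0,\dots,B-1\}$. Then $K_1=2BM\le C_0\nu^3/\omega_{\nu+1}$. For a coordinate $k$ in block $(\pm,i)$, put
$$\eta_k=\pm\{(v_k-a)/\delta-1+i\}.$$
This maps $\mathcal I$ onto $\pm[i,i+1]$, and maps $[-a,a]$ into $[-B,B]$.

Almost every level $y\in[-B,B]$ thus determines one block and one $u\in\mathcal I$. Let $P_y$ be the law of Step 2 on that block, with all other coordinates drawn independently from $\sigma_{0,u}$. Under $P_y$, exactly one coordinate $k(v)$ exceeds $a$, and $y(v):=\eta_{k(v)}(v)$ equals $y$. The mixture
$$\mu_0=(2B)^{-1}\int_{-B}^BP_y\,dy$$
has bounded density and bounded support. On its support, $1-g_{k(v)}\le K_1e^{-\lambda\delta}$.

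*Step 4. Correction for the soft gate.* Let $\mathbf H(v)$ be the vector of multivariate Hermite polynomials of degrees $1,\dots,2\nu$. By Step 2, $\int\mathbf H\,dP_y=0$.

Put $\Sigma_y=\int\mathbf H\mathbf H^\top dP_y$. A polynomial that vanishes $P_y$-almost surely vanishes on $M>2\nu$ distinct hyperplanes. If its degree is at most $2\nu$, it is zero. So $\Sigma_y$ is invertible, and by continuity in $u$ its inverse is uniformly bounded.

For a bounded vector-valued function $b$ on $[-B,B]$, put
$$\mu_b=\{1+b(y(v))^\top\mathbf H(v)\}\,\mu_0.$$
This measure has total mass one. Push $\mathbf Hg_k\mu_b$ forward by $\eta_k$ and sum over $k$. The resulting vector measure on $[-B,B]$ has density
$$(2B)^{-1}\Sigma_yb(y)+\mathcal D(b)(y),$$
where $\mathcal D(b)$ is the same density computed with $g_k-1\{k=k(v)\}$ in place of $g_k$.

Each coordinate has bounded density under $\mu_0$. Hence $\mathcal D$ is affine in $b$, and its value at zero and its Lipschitz constant are $O(e^{-\lambda\delta})$ in supremum norm. For large $\lambda$, the map $b\mapsto-2B\Sigma_y^{-1}\mathcal D(b)$ is a contraction, and its fixed point satisfies $|b^\top\mathbf H|\le1/2$ on the support.

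Take $\mu_b$ at this fixed point as the design, and let $Z$ be the expert label. Then $E\{\mathbf H(v)\mid\eta_Z\}=0$. The response depends on $(v,Z)$ only through $\eta_Z$, so $E\{\mathbf H(v)\mid Y\}=0$. ∎

**Proof of Theorem 3.** Form $K_1$ disjoint groups of $\lfloor p/K_1\rfloor$ features. In group $k$, choose a uniformly random subset of size $s'=\lfloor(s-1)/K_1\rfloor$. Let $b_k$ be its indicator vector divided by $\sqrt{s'}$.

Let $v=(b_k^\top x)_k$ and $Y$ follow Lemma 6, and let the features be independent standard Gaussian on the orthogonal complement. The feature density is at most a constant times the standard Gaussian density, so $R_1$ holds. Conditions $R_2$ and $R_3$ hold by construction, with $R$ depending only on $K$. This defines the prior.

Under $Q$, let the features be standard Gaussian, and let $Y$ be independent of them with the marginal law from Lemma 6. Let $\mathcal L_b$ be the likelihood ratio of one observation with respect to $Q$. Then $E_Q\mathcal L_b^2\le C$, because the design ratio is bounded and, for either expert family,
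$$\int\frac{\max_{|\eta|\le B}h(y;\eta)^2}{\min_{|\eta|\le B}h(y;\eta)}\,dy<\infty,$$
where the integral is a sum in the Poisson case.

By Lemma 6, the Hermite expansion of $\mathcal L_b-1$ in $v$ has only terms of degree at least $\underline r$. Let $b'$ be an independent draw from the prior, and let $O$ be the number of active features that $b$ and $b'$ share. Since $b_k^\top b'_l=0$ for $k\ne l$, the expansion gives
$$0\le\chi(b,b'):=E_Q(\mathcal L_b-1)(\mathcal L_{b'}-1)\le C\max_k(b_k^\top b_k')^{\underline r}\le C(O/s)^{\underline r}.\tag{11}$$
The variable $O$ is a sum of independent hypergeometric variables. Its mean is at most two, because $p\ge s^2$. Comparison with binomial variables gives $Ee^O\le C$.

*Part (i).* Let the oracle answer $E_Q\psi$ whenever that answer is valid, and the true mean otherwise. Fix a query. Put $\mu=E_b\psi$, $\mu_0=E_Q\psi$ and $\Delta=|\mu-\mu_0|$. If the answer $\mu_0$ is not valid, then
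$$\mathrm{Var}_Q(\psi)\le\mu_0(1-\mu_0)\le\mu(1-\mu)+\Delta\le2n\Delta^2.$$

Let $\mathcal A$ be the set of such $b$ for which $\mu-\mu_0$ has a given sign, and suppose that its prior mass $\alpha$ is positive. Cauchy–Schwarz gives
$$\frac1{2n}\le E\{\chi(b,b')\mid b,b'\in\mathcal A\}.$$
Since $E(e^O\mid b,b'\in\mathcal A)\le C/\alpha^2$, (11) bounds the right side by $C\{(1+\log(1/\alpha))/s\}^{\underline r}$. Therefore
$$\alpha\le e\cdot\exp(-csn^{-1/\underline r}).$$

Now fix the algorithm's internal randomness, and consider the $J$ queries it makes when every answer is $E_Q\psi$. All these answers are valid except with prior probability at most $6J\exp(-csn^{-1/\underline r})$. The output of this run does not depend on $b$.

Each feature is active with probability at most $2/s$, so the output contains at most $2K$ active features in expectation. There are at least $s/2$ active features. Markov's inequality completes the proof of (i).

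*Part (ii).* By the orthogonal decomposition over subsets of the observations,
$$(EF-E_QF)^2\le\mathrm{Var}_Q(F)\sum_{j=1}^D\binom njE\chi(b,b')^j.$$
We have $EO^i\le C\,i!$ for every $i$. By (11), the $j$th term of the sum is at most $(Cnj^{\underline r-1}s^{-\underline r})^j$. Bounding $j^{\underline r-1}$ by $D^{\underline r-1}$ and summing the geometric series proves (ii). ∎

## References

Arpino, G., Venkataramanan, R., 2023. Statistical-computational tradeoffs in mixed sparse linear regression. arXiv:2303.02118.

Barak, B., Kelner, J., Steurer, D., 2014. Rounding sum-of-squares relaxations. In: Proc. STOC.

Brandão, F., Harrow, A., 2015. Estimating operator norms using covering nets. arXiv:1509.05065.

Brennan, M., Bresler, G., 2020. Reducibility and statistical-computational gaps from secret leakage. In: Proc. COLT.

Brennan, M., Bresler, G., Hopkins, S., Li, J., Schramm, T., 2021. Statistical query algorithms and low-degree tests are almost equivalent. In: Proc. COLT.

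Brown, L.D., 1986. Fundamentals of Statistical Exponential Families. Institute of Mathematical Statistics.

Candocia, A., Varma, A., Davenport, M., 2026. Provably learning mixtures of linear experts. arXiv:2611.05184.

Chen, J., Sanz-Alonso, D., 2026. Sharp Frobenius-norm concentration for sample moment tensors. arXiv:2608.11084.

Chen, S., Wu, B., Lu, M., Yang, Z., Wang, T., 2026. Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Damian, A., Lee, J.D., Bruna, J., 2025. The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.

Diakonikolas, I., Hopkins, S., Pensia, A., Tiegel, S., 2024. SoS certifiability of subgaussian distributions and its algorithmic applications. arXiv:2410.21194.

Diakonikolas, I., Iakovidis, G., Kane, D., Ren, L., 2025. Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. Preprint.

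Diakonikolas, I., Kane, D., Stewart, A., 2017. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In: Proc. FOCS.

Fan, J., Liu, H., Wang, Z., Yang, Z., 2018. Curse of heterogeneity: Computational barriers in sparse mixture models and phase retrieval. Preprint.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., Xiao, Y., 2017. Statistical algorithms and a lower bound for detecting planted cliques. J. ACM 64.

Hua, D., Song, A., Tudose, S., 2026. On Talagrand's convexity conjecture. arXiv:2605.10908.

Jacobs, R., Jordan, M., Nowlan, S., Hinton, G., 1991. Adaptive mixtures of local experts. Neural Comput. 3, 79–87.

Javanmard, A., Montanari, A., 2014. Confidence intervals and hypothesis testing for high-dimensional regression. J. Mach. Learn. Res. 15, 2869–2909.

Javanmard, A., Shao, S., Bien, J., 2022. Prediction sets for high-dimensional mixture of experts models. arXiv:2210.16710.

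Khalili, A., Yang, A.Y., Da, X., 2025. Estimation and group-feature selection in sparse mixture-of-experts with diverging number of parameters. J. Statist. Plann. Inference 237, 106250.

Kothari, P., Steinhardt, J., 2017. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465.

Liaw, C., Mehrabian, A., Plan, Y., Vershynin, R., 2017. A simple tool for bounding the deviation of random matrices on geometric sets. In: Geometric Aspects of Functional Analysis. Springer.

Makkuva, A., Viswanath, P., Kannan, S., Oh, S., 2019. Breaking the gridlock in mixture-of-experts: Consistent and efficient algorithms. In: Proc. ICML.

Nguyen, T., Nguyen, H., Chamroukhi, F., McLachlan, G., 2020. An $l_1$-oracle inequality for the Lasso in mixture-of-experts regression models. arXiv:2009.10622.

Raskutti, G., Wainwright, M., Yu, B., 2011. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. IEEE Trans. Inform. Theory 57, 6976–6994.

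Städler, N., Bühlmann, P., van de Geer, S., 2010. $\ell_1$-penalization for mixture regression models. Test 19, 209–256.

Szegő, G., 1975. Orthogonal Polynomials, fourth ed. American Mathematical Society.

Tropp, J., 2015. An introduction to matrix concentration inequalities. Found. Trends Mach. Learn. 8, 1–230.

van Handel, R., 2025. On the subgaussian comparison theorem. arXiv:2512.18588.

Yi, X., Caramanis, C., 2015. Regularized EM algorithms: A unified framework and statistical guarantees. In: Advances in Neural Information Processing Systems 28.
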